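# Convergence of Markovian Message Passing Follows from a Single Termwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that aggregate by averaging lose the ability to tell nodes apart as their depth grows. Berlureau (2025) quantifies this for linear networks with layer-dependent stochastic aggregation: representations and sensitivities both become independent of the output node, at a rate set by the overlap between rows of the aggregation matrices. We give a short, self-contained proof of both estimates. Instead of bounding the difference between two averages, we add their distances to opposite ends of the input range. Every term is then nonnegative, and one termwise comparison gives the contraction. The constants are explicit and independent of the graph. We also correct an indexing slip in the printed statement and show that the rate is attained.

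## 1 Introduction

Many architectures for relational data update each node by averaging features from other nodes. Over many layers, this can make representations indistinguishable (*oversmoothing*) and dilute the influence of individual inputs (*oversquashing*). When the weights change from layer to layer, these effects are governed by inhomogeneous products of stochastic matrices (Hajnal, 1958; Seneta, 2006; Wu et al., 2023).

Theorem 3.2 of Berlureau (2025), the main result of that paper's long-range analysis, describes both effects for *Markovian* Message-Passing Neural Networks (MPNNs). Its estimate on representations is deduced from Lemma 3 of Hajnal (1958), which contains the whole contraction argument. Its estimate on sensitivities is stated without a separate proof. The shortest self-contained routes we know use the classical contraction inequality of Markov and Dobrushin (Dobrushin, 1956; Seneta, 2006), followed by a convergence argument for backward products (Chatterjee and Seneta, 1977; Nowak, 2013; Popescu and Vaidya, 2026).

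We keep this outline and simplify both steps. The contraction is read directly from the definition of the overlap, without decomposing rows or passing through total variation. The limiting distribution is obtained without proving that anything converges. The only outside result used is the Bolzano–Weierstrass theorem. The ingredients are classical, and Section 4 credits each of them.

## 2 Setup and notations

Let $V=\{1,\dots,n\}$ with $n\ge2$. Features are stored in $X\in\mathbb R^{n\times d}$, whose row $X_u$ belongs to node $u$. A matrix is *stochastic* if it is nonnegative and its rows sum to 1. Products of stochastic matrices are stochastic. The *overlap coefficient* of a stochastic matrix $Q$ is

$$\gamma(Q)=\min_{u\ne v}\sum_{w\in V}\min(Q_{u,w},Q_{v,w})\in[0,1].$$

For $x\in\mathbb R^n$, we write

$$R(x)=[\min_u x_u,\ \max_u x_u]\quad\text{and}\quad \operatorname{osc}(x)=\max_u x_u-\min_u x_u.$$

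The $v$-th coordinate vector is $\delta_v$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$-norm of a column. Our upper bounds therefore also hold with the larger entrywise $\ell_1$-norm.

**Matrix Product Notation** As in Berlureau (2025), for $i\le j$ we set

$$W_{i\to j}=W^{(i)}\cdots W^{(j)}\quad\text{and}\quad P_{j\leftarrow i}=P^{(j)}\cdots P^{(i)}.$$

Appendix A contains the complete proof of the theorem. Appendix B treats indexing and sharpness.

## 3 Long-range dependencies

### 3.1 Oversmoothing & Oversquashing

We first recall the model and specify how mixing is counted.

**Definition 3.1** (Markovian-MPNNs; Berlureau, 2025)**.** *Given stochastic matrices $P^{(l)}\in\mathbb R^{n\times n}$ and weights $W^{(l)}\in\mathbb R^{d\times d}$, the associated Markovian-MPNN computes*

$$X^{(0)}=X,\qquad X^{(l)}=P^{(l)}X^{(l-1)}W^{(l)}=P_{l\leftarrow1}XW_{1\to l}.$$

**Definition 3.2** (Mixing blocks)**.** *Fix $\varepsilon\in(0,1]$. A block of consecutive layers $\{i,\dots,j\}$ is* mixing *if $\gamma(P_{j\leftarrow i})\ge\varepsilon$. We let $\alpha(l)$ be the largest number of pairwise disjoint mixing blocks in $\{1,\dots,l\}$.*

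The effect of one block is described by the classical contraction inequality.

**Lemma 3.0.1.** *For every stochastic matrix $Q$ and every $x\in\mathbb R^n$,*

$$R(Qx)\subseteq R(x)\quad\text{and}\quad\operatorname{osc}(Qx)\le(1-\gamma(Q))\operatorname{osc}(x).$$

Our proof sums, over the nodes, the inequality

$$p\,(b-t)+q\,(t-a)\ \ge\ \min(p,q)\,(b-a)\qquad(a\le t\le b),\tag{1}$$

which holds because $b-t$ and $t-a$ are nonnegative. Applying the lemma to feature columns and to coordinate vectors gives the two halves of the theorem.

**Theorem 3.1** (Convergence of Markovian-MPNNs)**.** *For every Markovian-MPNN, every $l\ge1$ and all nodes $u,v$,*

$$\left\|X_u^{(l)}-X_v^{(l)}\right\|_\infty\le(1-\varepsilon)^{\alpha(l)}\,\|XW_{1\to l}\|_1,\tag{2}$$

*with the convention $0^0=1$. Moreover, there is a probability distribution $\pi$ on $V$, depending only on the sequence $(P^{(l)})_{l\ge1}$, such that for all $l,u,v$ and any matrix norm,*

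$$\left\|\frac{\partial X_u^{(l)}}{\partial X_v}-\pi_vW_{1\to l}^\top\right\|\le(1-\varepsilon)^{\alpha(l)}\left\|W_{1\to l}^\top\right\|.\tag{3}$$

*In particular, if $\|W_{1\to l}\|\le C$ for all $l$, then*

$$\frac{\partial X_u^{(l)}}{\partial X_v}=\pi_vW_{1\to l}^\top+\mathcal O\left((1-\varepsilon)^{\alpha(l)}\right).$$

We do not assume symmetry, self-loops or a positive column, and $\alpha(l)$ need not tend to infinity. As in Definition 3.1, the matrices $P^{(l)}$ are given. If they are instead computed from the features, as in attention, then (2) still applies to each forward pass, while (3) describes the derivative with those matrices held fixed.

### 3.2 Counting Mixing Blocks

Berlureau (2025) counts blocks through cut points $1<i_1<\dots<i_k=l$. The proof there applies Hajnal's inequality with one factor per block, which requires each layer to belong to at most one block. Whichever block each cut point is assigned to, the resulting count is at most our $\alpha(l)$. Theorem 3.1 thus contains the intended statement in full.

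As printed, however, the condition is $\gamma(P^{(i_{\beta+1})}\cdots P^{(i_\beta)})\ge\varepsilon$ for $1\le\beta<k$, so consecutive blocks share a layer. Let $\tilde\alpha(l)$ be the largest value of $k-1$ under this literal reading. The next proposition identifies what is true in that case.

**Proposition 3.1.** *For $l\ge2$, estimates (2) and (3) hold with exponent $\lceil\tilde\alpha(l)/2\rceil$. For every $n\ge2$ and $\varepsilon\in(0,1)$, there is a Markovian-MPNN with $W_{1\to l}=1$ and $\alpha(l)=\lceil\tilde\alpha(l)/2\rceil$ that attains equality in (2) at every such depth. For this network, both (2) and the $\mathcal O$-estimate fail with exponent $\tilde\alpha(l)$.*

## 4 Termwise vs classic arguments

### 4.1 The Contraction Step

The short proofs of Lemma 3.0.1 known to us start from the signed sum $\sum_w(Q_{u,w}-Q_{v,w})x_w$, and each needs a device to handle its cancellations.

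- **Splitting by sign.** Markov's argument (Seneta, 2006, Chapter 3) separates the positive and negative coefficients, shows that their masses agree, and bounds the two sums. It then identifies that mass with one minus the overlap.
- **Centering.** One can center $x$ at the midpoint of its range and take absolute values (Popescu and Vaidya, 2026, Lemma 2.1). This gives the total variation distance between rows, and a further identity converts it to the overlap.
- **Coupling.** One can remove the common part of the two rows, compute the masses of the two remainders, and bound their contributions separately.

Summing (1) needs none of these devices. The rows stay intact, all terms are nonnegative, and $\gamma$ appears exactly as defined. This is the sense in which our proof is simpler. The saving in length is modest, since the earlier arguments are already short.

Inequality (1) is borrowed from statistics. With $[a,b]=[0,1]$, it shows that the two error probabilities of a test add up to at least the overlap of the hypotheses (Le Cam, 1973). The closest work we know on Markov operators is Gaubert and Qu (2015, Theorem 1.1). The same sum of two gaps appears in their formula for the contraction rate on general cones, which they derive through dual norms and extreme points. Following the maximum and minimum as they move inward is also the textbook approach for positive matrices (Kemeny and Snell, 1960), where the rate is expressed through the smallest entry.

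### 4.2 The Limiting Distribution

The nesting of ranges is standard in consensus theory (Chatterjee and Seneta, 1977). Convergence is usually deduced when the oscillation tends to zero, through monotone limits (Popescu and Vaidya, 2026, Theorem 3.1) or a Cauchy estimate (Nowak, 2013, Lemma 8). For (3), any accumulation point of a single row suffices. This choice handles bounded and unbounded $\alpha$ together and loses no constant.

## 5 Conclusion

In a Markovian-MPNN, the range of a propagated signal forms a nested sequence of intervals, and each mixing block removes at least a fraction $\varepsilon$ of the length. One termwise inequality proves this. Feature columns then give the oversmoothing estimate, and coordinate vectors give the sensitivity estimate, both at the optimal rate.

## Appendix A

### Proof of Lemma 3.0.1

*Proof.* Write $R(x)=[a,b]$ and $y=Qx$. Each $y_u$ is an average of entries of $x$, so it lies in $[a,b]$. For $u\ne v$, since rows sum to 1, inequality (1) gives

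$$(b-y_u)+(y_v-a)=\sum_{w}\Big[Q_{u,w}(b-x_w)+Q_{v,w}(x_w-a)\Big]\ \ge\ \gamma(Q)\,(b-a).$$

That is, $y_u-y_v\le(1-\gamma(Q))(b-a)$. □

### Proof of Theorem 3.1

*Proof.* Group the factors of $P_{l\leftarrow1}$ into $\alpha(l)$ disjoint mixing blocks and the remaining single layers. By Lemma 3.0.1, each of these blocks multiplies the oscillation by at most $1-\varepsilon$, and no other layer increases it. Hence

$$\operatorname{osc}(P_{l\leftarrow1}x)\le(1-\varepsilon)^{\alpha(l)}\operatorname{osc}(x)\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

Taking $x$ to be each column of $XW_{1\to l}$ in turn, and using $\operatorname{osc}(x)\le\|x\|_1$, proves (2).

The first rows of the matrices $P_{t\leftarrow1}$, $t\ge1$, lie in the compact probability simplex. Let $\pi$ be the limit of a subsequence of them. The intervals $R(P_{t\leftarrow1}\delta_v)$ are nested, so the closed interval $R(P_{l\leftarrow1}\delta_v)$ contains $[P_{t\leftarrow1}]_{1,v}$ for every $t\ge l$, and therefore contains $\pi_v$. It also contains $[P_{l\leftarrow1}]_{u,v}$. Bounding its length by (4) yields

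$$\big|[P_{l\leftarrow1}]_{u,v}-\pi_v\big|\le(1-\varepsilon)^{\alpha(l)}.$$

Since $X^{(l)}=P_{l\leftarrow1}XW_{1\to l}$, we have $\partial X_u^{(l)}/\partial X_v=[P_{l\leftarrow1}]_{u,v}W_{1\to l}^\top$, and (3) follows. □

## Appendix B

### Proof of Proposition 3.1

*Proof.* Among $\tilde\alpha(l)$ mixing blocks $\{i_\beta,\dots,i_{\beta+1}\}$, those with $\beta$ odd are pairwise disjoint. Thus $\alpha(l)\ge\lceil\tilde\alpha(l)/2\rceil$, and Theorem 3.1 gives the first claim.

For the example, take $d=1$, $X=\delta_1$ and all weights equal to 1. With $J$ the all-ones matrix, set

$$Q=(1-\varepsilon)I+\frac\varepsilon nJ,\qquad P^{(l)}=\begin{cases}Q&\text{if } l\ge3\text{ is odd},\\ I&\text{otherwise.}\end{cases}$$

Then $\gamma(Q)=\varepsilon$ and $\gamma(I)=0$. Since $P^{(j+1)}P^{(j)}=Q$ for all $j\ge2$, every one of $2,3,\dots,l$ can be used as a cut point, so $\tilde\alpha(l)=l-2$.

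Exactly $r=\lceil(l-2)/2\rceil$ of the first $l$ layers equal $Q$. Each is a mixing block by itself, and every mixing block contains one of them, so $\alpha(l)=r$. As $J/n$ is idempotent,

$$P_{l\leftarrow1}=Q^r=(1-\varepsilon)^rI+\frac{1-(1-\varepsilon)^r}{n}J.$$

Consequently,

$$X_1^{(l)}-X_2^{(l)}=\frac{\partial X_1^{(l)}}{\partial X_1}-\frac{\partial X_2^{(l)}}{\partial X_1}=(1-\varepsilon)^r.$$

Since $\|XW_{1\to l}\|_1=1$, this is equality in (2). The same quantity exceeds $(1-\varepsilon)^{l-2}$ for every $l\ge4$, so (2) fails with exponent $\tilde\alpha(l)$.

Finally, whatever the value of $\pi_1$, one of the two derivatives differs from it by at least $\frac12(1-\varepsilon)^r$. This is not $\mathcal O\big((1-\varepsilon)^{l-2}\big)$, because $l-2-r\to\infty$. □
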